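# Limits of Spatial Generalisation for Gaussian Markov Prediction Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation equivariant neural processes are often trained on small regions and deployed on large ones. Ashman et al. (2024) justify this in one input dimension: under a locality assumption, a KL error of $\epsilon$ on a training window gives an error of $O(\epsilon)$ per unit length everywhere. On a grid, their argument still works if the locality assumption on the predictive distributions is weakened to the Markov property. We determine how far this version extends to $\mathbb Z^d$, for predictions consisting of a local mean plus a fixed stationary Gaussian Markov field of range $r\ge1$.

Some finite training window controls the error per site **if and only if $d=1$ or $(d,r)=(2,1)$**. In the plane, for every window, two models with a $5\times5$ precision stencil can be $\epsilon$-close on the window and arbitrarily far apart per site on a polynomially larger region. If both precisions are sums of squares of filters that fit in the window, the error per site is $O(\sqrt\epsilon)$ for small $\epsilon$, and the square root is optimal for $d\ge2$. For small $\epsilon$ and windows containing the stencil, it is also $O(\sqrt v\,\epsilon)$, where $v$ is the model's ratio of marginal to conditional variance. The exponent of $v$ cannot be lowered below $\frac12-\frac1{2d}$. For $d\ge3$, this last lower bound and the range-one counterexample use spectral measures with a singular part.

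## 1 Introduction

Neural processes (NPs; Garnelo et al., 2018) learn a map from data sets to predictive distributions. For stationary data it is natural to make this map translation equivariant (Gordon et al., 2020; Foong et al., 2020). One expected benefit is *spatial generalisation*: a model that is accurate on a small window should stay accurate on a much larger domain.

Ashman et al. (2024, Theorem 2.2) prove a result of this kind. If two translation equivariant prediction maps and their predictions have receptive field $R$, then a KL error of at most $\epsilon$ on $[0,2R]$ gives an error of at most $\lceil 2M/R\rceil\epsilon$ on $[0,M]$. The theorem is stated on the line, while the motivating applications include images, fluid flows and weather.

The assumption on the predictions is strong. It implies the Markov property, but it also makes distant values independent. It therefore excludes correlated stationary Gaussian Markov random fields, a standard local model in spatial statistics (Rue & Held, 2005). On a one-dimensional grid, the proof needs only the Markov property. We ask whether the theorem can be improved in the same way in higher dimensions.

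Our results concern Gaussian predictions on $\mathbb Z^d$ whose covariance does not depend on the context. We make three contributions.

1. We classify the dimensions $d$ and ranges $r$ for which a finite training window controls the error per site (Theorem 3.1). For $d,r\ge2$, the failure occurs on domains of polynomial size, and also for exact Bayesian posteriors (Corollary 3.2).
2. We show that sum-of-squares precisions with filters inside the window restore generalisation in every dimension. For $d\ge2$, the optimal rate as $\epsilon\to0$ is $\sqrt\epsilon$ (Theorem 3.3).
3. We show that, for $d\ge2$ and small $\epsilon$, a factor polynomial in a variance ratio of the model is necessary and sufficient for a bound linear in $\epsilon$, once the window contains the stencil (Theorem 3.4).

These results do not contradict the theorem of Ashman et al. They show how far its hypothesis can be relaxed.

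## 2 Background

Inputs lie in $\mathbb Z^d$, with the $\ell_\infty$ distance, and outputs are real. Let $\Lambda_L=\{0,\dots,L-1\}^d$, and let $\mathrm d\theta$ be the uniform probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A *filter of size $L$* is a trigonometric polynomial $a(\theta)=\sum_x a_xe^{\mathrm ix\cdot\theta}$ whose complex coefficients are supported on a translate of $\Lambda_L$. It acts on a field $f$ by $a[f]=\sum_x a_xf(x)$.

### 2.1 Gaussian Markov Fields

Let $f$ be a centred stationary Gaussian field with spectral measure $\sigma$, so that
$$\mathbb E|a[f]|^2=\|a\|_\sigma^2:=\int|a|^2\,\mathrm d\sigma .$$
Call $f$ a *Gaussian Markov field of range $r$* if
$$Q\,\mathrm d\sigma=\mathrm d\theta \tag{1}$$
for an even, nonnegative trigonometric polynomial $Q=\sum_xq_xe^{\mathrm ix\cdot\theta}$ of degree at most $r$ in each variable (Rozanov, 1967; Georgii, 1988, Chapter 13). We call $Q$ the *precision symbol*.

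By (1), $\sum_yq_yf(x+y)$ has covariance one with $f(x)$ and zero with every other value of $f$. Hence the law of $f$ on a finite set, given all other values, depends only on sites within distance $r$ of that set.

Equation (1) says that $\sigma$ is $\mathrm d\theta/Q$ plus a measure on the zeros of $Q$. The field is *regular* if $Q>0$, in which case $\sigma=\mathrm d\theta/Q$. The *variance ratio* of the field is
$$v=\frac{\operatorname{Var}f(0)}{\operatorname{Var}(f(0)\mid f(x),\,x\ne0)}=\sigma(\mathbb T^d)\int Q\,\mathrm d\theta=\|1\|_\sigma^2\,\|Q\|_\sigma^2 .$$

### 2.2 Prediction Maps

A *Gaussian Markov prediction map of range $r$* sends a data set $\mathcal D$ to the law $\pi(\mathcal D)$ of $m_{\mathcal D}+f$. Here $f$ is a fixed Gaussian Markov field of range $r$. The mean $m_{\mathcal D}$ is translation equivariant in $\mathcal D$, and $m_{\mathcal D}(x)$ depends only on the data within distance $r$ of $x$. Thus $\pi$ is translation equivariant and, as a prediction map, has receptive field $R=2r$. We call $\pi$ regular if $f$ is.

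Let $P_\Lambda$ denote marginalisation to $\Lambda$. For a ground truth $\pi_1$ and a model $\pi_2$, define the *window error* and the *error per site* by
$$E_L=\sup_{\mathcal D}\operatorname{KL}\big[P_{\Lambda_L}\pi_1(\mathcal D)\,\big\|\,P_{\Lambda_L}\pi_2(\mathcal D)\big],\qquad \bar E=\limsup_{M\to\infty}M^{-d}E_M .$$
Only context points within distance $r$ of $\Lambda_L$ affect $E_L$, and $E_L$ bounds the error on every target set in $\Lambda_L$.

For $d=1$, the predictions are Markov chains of order $r$. The chain rule argument of Ashman et al. then gives
$$\bar E\le E_{r+1}. \tag{2}$$

## 3 Limits of Spatial Generalisation

From now on, a *pair of range $r$* means two Gaussian Markov prediction maps of range $r$ on $\mathbb Z^d$.

### 3.1 When a Training Window Suffices

**Theorem 3.1.** *Let $d,r\ge1$.*

*(a) If $d=1$ or $(d,r)=(2,1)$, then every pair of range $r$ with $E_{r+1}\le\epsilon\le\frac1{36}$ has $\bar E\le5\sqrt\epsilon$.*

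*(b) In all other cases, for every $L\ge1$, $\epsilon\in(0,1]$ and $B\ge1$, there is a pair of range $r$ with $E_L=\epsilon$ and $\bar E\ge B$. If $r\ge2$, the pair can be chosen regular and such that*
$$E_M\ge BM^d\qquad\text{for all }M\ge C\,L^{d+8}B/\epsilon,$$
*where $C$ depends only on $d$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. The range-one example has a spectral measure with a singular part.

The examples are *bias pairs*: both maps ignore the context, and they predict $b+f$ and $f$ for a constant $b$. For such a pair,
$$E_L=\tfrac12b^2K_L,\qquad K_L=\sup\{|a(0)|^2: a\text{ has size }L,\ \|a\|_\sigma\le1\}. \tag{3}$$
Here $K_L$ is the Fisher information about the bias in the window. On a large domain, the information per site is asymptotically at least $Q(0)$ (Lemma A.1).

If $Q=\sum_j|a_j|^2$ for filters of size $L$, then $Q(0)\le K_L\sum_j\|a_j\|_\sigma^2=K_L$. A symbol with $Q(0)\gg K_L$ must therefore be far from every such sum of squares. For $d=r=2$ we use a rescaled Motzkin polynomial,
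$$Q=u_1^2u_2+u_1u_2^2+\tau^3-3\tau u_1u_2+\beta,\qquad u_i=\sin^2\tfrac{\theta_i}2,\quad\tau=\sin^2\tfrac t2, \tag{4}$$
with $t$ and $\beta$ small. This field contains strong waves at the frequencies $(\pm t,\pm t)$ and stripes along both axes. Together they imitate a constant on a small window. We prove that $K_L=O(t^7)$ for fixed $L$, whereas $Q(0)$ is of order $t^6$.

The same example applies to maps that use the context optimally. These maps are translation equivariant, but need not have a finite receptive field.

**Corollary 3.2.** *Let $d\ge2$, and let $L,\epsilon,B,M$ be as in Theorem 3.1(b). There are two stationary priors, each a regular Gaussian Markov field of range $2$ plus a constant, whose posteriors under noiseless observations satisfy the following.*

1. *Their KL divergence is at most $\epsilon$ on every task whose context and target inputs lie in $\Lambda_L$.*
2. *Their KL divergence is at least $B$ on some task in $\Lambda_M$ with a single target.*

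### 3.2 Sum-of-Squares Precisions

Say that $Q$ is a *sum of squares of size $L$* if $Q=\sum_j|a_j|^2$ for finitely many filters of size $L$. Precisions built from convolutions, such as those of Sidén & Lindsten (2020), have this form.

**Theorem 3.3.** *(a) In any dimension, if both symbols of a pair are sums of squares of size $L$ and $E_L\le\epsilon\le\frac1{36}$, then $\bar E\le5\sqrt\epsilon$.*

*(b) For every $d\ge2$ and $L\ge5$, there is $c>0$ with the following property. For every $\epsilon\in(0,1]$, some regular pair of range $3$, with zero means and symbols that are sums of squares of size $5$, has $E_L\le\epsilon$ and $\bar E\ge c\sqrt\epsilon$.*

The proofs are in Appendices B and D. Thus the linear bound (2) fails in the plane even within this class, and no fixed enlargement of the window restores it.

### 3.3 The Price of a Linear Bound

**Theorem 3.4.** *Let $v$ be the variance ratio of the model $\pi_2$.*

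*(a) In any dimension, every pair of range $r$ with $E_{2r+1}\le\epsilon\le\frac1{36}$ has $\bar E\le10\sqrt v\,\epsilon$.*

*(b) For every $d\ge2$ and $L\ge1$, there is $c>0$ with the following property. For every sufficiently large $V$ and every $\epsilon>0$, some pair of range $3$ has*
$$v\le V,\qquad E_L=\epsilon,\qquad \bar E\ge c\,V^{\frac12-\frac1{2d}}\,\epsilon .$$
*The pair is regular for $d=2$. For $d\ge3$, its spectral measure has finitely many atoms.*

The proofs are in Appendices B and D. In particular, $\frac12$ is the least exponent of $v$ that works in all dimensions.

## 4 Related Work

**Neural processes.** The closest result is Theorem 2.2 of Ashman et al. (2024), from which we take the question and the use of a worst-case KL error on a window. Translation equivariant prediction maps are developed by Foong et al. (2020) and Bruinsma (2022). Young (2026) studies the representational capacity of NP architectures. Xi (2026) studies size extrapolation of local score models, which can fail when the true score depends on sites outside the receptive field. In our examples, the model and the ground truth have the same short range.

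**Local-to-global divergence bounds.** KL divergence is subadditive on Bayesian networks (Daskalakis & Pan, 2017; Ding et al., 2021), which also gives (2). For Markov random fields with finite state spaces or Lipschitz log-ratios of potentials, Ding et al. bound the symmetrised KL divergence by Wasserstein distances between clique marginals. Our equation (10) is a Gaussian form of their clique expansion. Marton (2009) bounds relative entropy by that of local conditionals under weak dependence assumptions. Our lower bounds show that some extra assumption is needed even for stationary fields, and even if the marginals are compared on windows far larger than the cliques.

**Sums of squares.** Nonnegative polynomials that are not sums of squares go back to Hilbert (1888). We use the examples of Motzkin (1967) and Robinson (1973). Rudin (1963) used Hilbert's theorem to show that positive definite functions on a box need not extend. Shrinking a counterexample towards a point is a known way to rule out degree bounds for sums of squares (see Scheiderer, 2005).

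The good cases of Theorem 3.1 are those in which every nonnegative polynomial of degree at most $2r$ in each of $d$ variables is a sum of squares (Choi et al., 1980). The absence of a representation does not by itself give an unbounded KL ratio. That requires the weighted $L^2$ estimates of Appendices C and D.

## 5 Conclusion

For Gaussian Markov prediction maps, spatial generalisation depends on the dimension. The error per site is linear in a small training error on the line. In higher dimensions, it is of square-root order in the worst case for sum-of-squares precisions, and it is uncontrolled for general precisions unless $(d,r)=(2,1)$.

These are worst-case results. The examples are ill-conditioned, and we make no claim that trained NPs encounter them. Two questions remain open: (1) whether *regular* fields of range one can fail to generalise for $d\ge3$; and (2) the exact exponent of $v$ in a fixed dimension, which for $d=2$ lies in $[\frac14,\frac12]$.

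## A Gaussian Preliminaries

Positive constants $c,C$ depend only on $d$, while $c_L,C_L$ may also depend on $L$. Their values may change from line to line. Distances on $\mathbb T^d$ are Euclidean. Throughout, $0<t\le\frac12$, and $u_i,\tau$ are as in (4), so $\tau$ is comparable to $t^2$.

Let $\Gamma_1,\Gamma_2$ be the covariance matrices of the two predictions on a box. They are positive definite by (1). Let $\lambda_j$ be the eigenvalues of $\Gamma_2^{-1}\Gamma_1$, and let $\Delta$ be the difference of the means. Then
$$\operatorname{KL}=\frac12\sum_j(\lambda_j-1-\log\lambda_j)+\frac12\Delta^\top\Gamma_2^{-1}\Delta,\qquad \Delta^\top\Gamma_2^{-1}\Delta=\sup_a\frac{|a[\Delta]|^2}{\|a\|_{\sigma_2}^2}, \tag{5}$$
where $a$ ranges over nonzero filters supported on the box. We call the two nonnegative terms the *covariance term* and the *mean term*. Taking $\Delta\equiv b$ gives (3).

If $a$ has frequencies in $[-L,L]^d$, Cauchy–Schwarz and (1) give
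$$\sup|\partial^\alpha a|\le CL^{|\alpha|+d/2}\Big(\int|a|^2\mathrm d\theta\Big)^{1/2}\le CL^{|\alpha|+d/2}(\max Q)^{1/2}\|a\|_\sigma . \tag{6}$$

**Lemma A.1.** *Let $f$ have range $r$ and $Q(0)>0$. If $F$ is a filter of size $M-2r$ with $F(0)=1$, then*
$$K_M\ge Q(0)^2\Big/\int Q|F|^2\,\mathrm d\theta. \tag{7}$$
*Consequently, a bias pair with $E_L=\epsilon$ has $\bar E\ge\epsilon\,Q(0)/K_L$.*

*Proof.* The filter $QF$ has size $M$, and $\|QF\|_\sigma^2=\int Q|F|^2\mathrm d\theta$ by (1). This gives (7). Now let $F$ be the average over $\Lambda_n$, with $n=M-2r$. Then $n^d|F|^2$ is the Fejér kernel, so $n^d\int Q|F|^2\mathrm d\theta\to Q(0)$. Hence $\liminf M^{-d}K_M\ge Q(0)$, and (3) finishes the proof. ∎

**Adding dimensions.** A context-independent pair on $\mathbb Z^d$ gives one on $\mathbb Z^{d+k}$ by placing independent copies on parallel layers. This multiplies each $E_L$ by $L^k$. It leaves the symbols and $\bar E$ unchanged.

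## B Proofs of the Upper Bounds

Suppose that $E_L\le\epsilon\le\frac1{36}$, and put $s=3\sqrt\epsilon\le\frac12$.

**Local estimates.** By translation equivariance, the error is at most $\epsilon$ on every translate of $\Lambda_L$. For every data set and every filter $a$ of size $L$, the mean term gives
$$|a[\Delta]|\le\sqrt{2\epsilon}\,\|a\|_{\sigma_2}. \tag{8}$$
In particular, $\Delta$ is bounded uniformly over sites and data sets.

Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$, the covariance term gives $|\lambda_j-1|\le s$. Thus, for filters $a,a'$ supported on a common translate of $\Lambda_L$,
$$\Big|\int a\overline{a'}\,\mathrm d(\sigma_1-\sigma_2)\Big|\le s\|a\|_{\sigma_2}\|a'\|_{\sigma_2},\qquad\|a\|_{\sigma_2}^2\le2\|a\|_{\sigma_1}^2. \tag{9}$$

**Global estimates.** Let $h$ be a real vector on $\Lambda_M$, extended by zero, and put $\hat h=\sum_xh_xe^{\mathrm ix\cdot\theta}$. By (1), $a[h]=\int a\overline{\hat h}\,Q_i\,\mathrm d\sigma_i$. Cauchy–Schwarz and the variational formula in (5) give
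$$h^\top\Gamma_i^{-1}h\le\int|\hat h|^2Q_i\,\mathrm d\theta=\sum_{x,y}q_{i,x-y}h_xh_y .$$
Take $i=2$, let $h$ be the first centred field restricted to $\Lambda_M$, and take expectations. This yields
$$\operatorname{tr}(\Gamma_2^{-1}\Gamma_1)\le M^d\int Q_2\,\mathrm d\sigma_1+O(M^{d-1}).$$
The same holds with the indices exchanged. The covariance terms in the two directions sum to $\frac12\operatorname{tr}(\Gamma_2^{-1}\Gamma_1+\Gamma_1^{-1}\Gamma_2)-M^d$. So the covariance term on $\Lambda_M$ is at most $\frac12JM^d+O(M^{d-1})$, where
$$J=\int Q_2\,\mathrm d\sigma_1+\int Q_1\,\mathrm d\sigma_2-2=\int(Q_2-Q_1)\,\mathrm d(\sigma_1-\sigma_2). \tag{10}$$
With $h=\Delta1_{\Lambda_M}$, the mean term is at most
$$\frac12\int|\hat h|^2Q_2\,\mathrm d\theta=\frac12\sum_xh_x\,(q_2*h)_x . \tag{11}$$
Truncating $\Delta$ affects only $O(M^{d-1})$ boundary terms in each sum below. These terms are bounded uniformly over data sets. Reflecting a filter preserves its norm, since $\sigma_2$ is symmetric.

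*Proof of Theorem 3.3(a).* Apply (9) to each square in $Q_1$ and $Q_2$. This gives
$$J\le s\int Q_2\,\mathrm d\sigma_2+s\int Q_1\,\mathrm d\sigma_2\le s+2s .$$
If $Q_2=\sum_j|a_j|^2$, then (11) equals $\frac12\sum_j\sum_x|(a_j*h)_x|^2$. By (8) and $\sum_j\|a_j\|_{\sigma_2}^2=1$, this is at most $\epsilon M^d+O(M^{d-1})$. Hence $\bar E\le\frac92\sqrt\epsilon+\epsilon\le5\sqrt\epsilon$. ∎

*Proof of Theorem 3.1(a).* For $d=1$, the Fejér–Riesz theorem writes each symbol as $|a|^2$ with $a$ of size $r+1$. For $d=2$, every nonnegative trigonometric polynomial of degree $(n,1)$ is a sum of two squared moduli of polynomials of degree at most $(n,1)$ (see Knese, 2011, Lemma 3.2). With $n=1$, each symbol is a sum of squares of size $2$. In both cases Theorem 3.3(a) applies. ∎

*Proof of Theorem 3.4(a).* Here $L=2r+1$. The filters $1$, $Q_2$ and $H=Q_2-Q_1$ are all supported on $[-r,r]^d$. By (1) and (9),
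$$\tfrac12\|H\|_{\sigma_2}^2\le\|H\|_{\sigma_1}^2=\int HQ_2\,\mathrm d(\sigma_1-\sigma_2)\le s\|H\|_{\sigma_2}\|Q_2\|_{\sigma_2}.$$
Therefore $\|H\|_{\sigma_2}\le2s\|Q_2\|_{\sigma_2}$. A second use of (9) gives
$$J\le s\|H\|_{\sigma_2}\|1\|_{\sigma_2}\le2s^2\sqrt v=18\sqrt v\,\epsilon .$$
Apply (8) to translates of $1$ and $Q_2$. Then (11) is at most $\sqrt v\,\epsilon M^d+O(M^{d-1})$. Hence $\bar E\le10\sqrt v\,\epsilon$. ∎

## C Proofs of Theorem 3.1(b) and Corollary 3.2

A pair of range $2$ also has every larger range. Since we can add dimensions, it suffices to treat $(d,r)=(2,2)$ and $(d,r)=(3,1)$.

### C.1 Range Two in Two Dimensions

Take $Q$ from (4) with $\beta=t^6\exp(-t^{-7})$. By the arithmetic–geometric mean inequality, $\beta\le Q\le4$. So $Q$ defines a regular field of range $2$.

**The window.** We show that $K_L\le CL^{10}t^7$. Let $a$ be supported on $\Lambda_L$ with $\|a\|_\sigma\le1$. Average $a$ over the four sign changes of $(\theta_1,\theta_2)$. This preserves $a(0)$ and does not increase the norm. We may therefore assume that $a$ is even in each variable, with frequencies in $[-L,L]^2$. By (6), $|\partial^\alpha a|\le CL^{|\alpha|+1}$.

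First, $Q-\beta$ is nonnegative, has bounded second derivatives, and vanishes at $z=(t,t)$. Hence $Q\le C|\theta-z|^2+\beta$. Also,
$$|a(z)|^2\le2|a(\theta)|^2+CL^4|\theta-z|^2 .$$
Divide by $C|\theta-z|^2+\beta$ and integrate over $|\theta-z|\le1$. This gives $|a(z)|^2\log(1/\beta)\le CL^4$, so
$$|a(t,t)|\le CL^2t^{7/2}. \tag{12}$$

Second, $Q\le2t^6$ on the strip $|\theta_2|\le t^3$. The integral of $|a|^2$ over the strip is thus at most $2t^6$. So some $\theta_2^*$ with $|\theta_2^*|\le t^3$ satisfies $\int|a(\theta_1,\theta_2^*)|^2\mathrm d\theta_1\le Ct^3$.

The first inequality of (6), in one variable, gives $|\partial_1^2a(\cdot,\theta_2^*)|\le CL^{5/2}t^{3/2}$. Moving from $\theta_2^*$ to $0$ changes this derivative by at most $CL^4t^3$. Since $a$ is even, Taylor's theorem and the same argument on the other axis give
$$|a(t,0)-a(0,0)|+|a(0,t)-a(0,0)|\le CL^4t^{7/2}. \tag{13}$$

Third, evenness gives
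$$|a(t,t)-a(t,0)-a(0,t)+a(0,0)|\le\tfrac14t^4\sup|\partial_1^2\partial_2^2a|\le CL^5t^4. \tag{14}$$
Combining (12)–(14), we obtain $|a(0)|\le CL^5t^{7/2}$, as claimed.

**The large domain.** Let $M\ge5/t$ and $n=\lfloor(M-2)/3\rfloor$, so that $n\ge M/5\ge1/t$. Put
$$F(\theta)=D(\theta_1)^3D(\theta_2)^3,\qquad D(\phi)=\frac1n\sum_{j=0}^{n-1}e^{\mathrm ij\phi}.$$
This filter has size $3n-2\le M-4$. On $[-\pi,\pi]$ we have $|D(\phi)|\le\min(1,C/(n|\phi|))$. Hence $\int\phi^{2j}|D|^6\mathrm d\phi\le Cn^{-2j-1}$ for $j=0,1,2$. Since $Q\le2t^6+\theta_1^4\theta_2^2+\theta_1^2\theta_2^4$,
$$\int Q|F|^2\mathrm d\theta\le C(t^6n^{-2}+n^{-8})\le Ct^6M^{-2}.$$
As $Q(0)\ge ct^6$, inequality (7) gives $K_M\ge ct^6M^2$.

**Conclusion.** After adding dimensions, $K_L\le CL^{d+8}t^7$ and $K_M\ge ct^6M^d$. Choose the bias so that $E_L=\epsilon$. Then
$$E_M=\epsilon\frac{K_M}{K_L}\ge\frac{c\,\epsilon}{L^{d+8}\,t}\,M^d\qquad\text{for all }M\ge5/t .$$
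Take $t$ to be a sufficiently small constant multiple of $\epsilon/(BL^{d+8})$. ∎

*Proof of Corollary 3.2.* Use the laws of $b+f$ and $f$ above as priors. Their posteriors have equal covariances, and the difference of their means does not depend on the observed values. So the posterior KL divergence depends only on the inputs, and it equals its average over the context outputs.

For inputs in $\Lambda_L$, the chain rule bounds this average by $E_L=\epsilon$. Now order the sites of $\Lambda_M$ and predict each from its predecessors. By the chain rule, these $M^d$ single-target divergences sum to $E_M\ge BM^d$. One of them is at least $B$. ∎

### C.2 Range One in Three Dimensions

Consider the even, symmetric polynomial
$$\Phi(x,y,z)=1+2x^2y^2z^2-xyz(x+y+z)+\tfrac12(x^2+y^2+z^2-xy-yz-zx).$$
As a quadratic in $z$, it has leading coefficient $2x^2y^2-xy+\frac12>0$ and discriminant
$$-3(x-y)^2(xy-\tfrac12)^2-2(xy-1)^2\le0 .$$
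Hence $\Phi\ge0$. Also $\Phi(0)=1$ and $\Phi(1,1,1)=0$.

Write $s_i=\sin(\theta_i/2)$ and $c_i=\cos(\theta_i/2)$. Put $W=s_1s_2s_3$ and $X_i=s_i\prod_{j\ne i}c_j$, and define
$$\begin{aligned}Q_0&=t^6(c_1c_2c_3)^2\,\Phi\Big(\frac{s_1}{tc_1},\frac{s_2}{tc_2},\frac{s_3}{tc_3}\Big)\\&=t^6(c_1c_2c_3)^2+2W^2-t^2W\sum_iX_i+\frac{t^4}2\Big(\sum_iX_i^2-\sum_{i<j}X_iX_j\Big),\\ Q&=Q_0+t^6\Big[\sin^2\tfrac{\theta_1-\theta_2}2+\sin^2\tfrac{\theta_2-\theta_3}2+(s_1s_2-t^2c_1c_2)^2\Big].\end{aligned}$$
Then $Q$ is an even, nonnegative trigonometric polynomial of degree at most one in each variable. It is bounded uniformly in $t$, and $Q(0)\ge t^6$.

The square bracket vanishes only at $\pm\omega$, where $\omega=(2\arctan t)(1,1,1)$. At these points the three squared functions have independent gradients, so $1/Q$ is integrable on $\mathbb T^3$. Moreover, $Q(\pm\omega)=0$. Therefore
$$\sigma=\mathrm d\theta/Q+t^{-8}(\delta_\omega+\delta_{-\omega})$$
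defines a Gaussian Markov field of range one. By Lemma A.1, it suffices to show that $K_L=o(t^6)$ as $t\to0$ with $L$ fixed.

Take any sequence $t\to0$ and filters $a_t$ supported on $\Lambda_L$ with $\|a_t\|_\sigma\le1$. We show that $a_t(0)=o(t^3)$ along a subsequence. By (6), the derivatives of $a_t$ up to order four are bounded by $C_L$.

On the slab $|\theta_3|\le t^2$ we have $Q\le Ct^4$ and $a_t(\theta)=a_t(\theta_1,\theta_2,0)+O(t^2)$. Integrating $|a_t|^2$ over the slab shows that $g_t=a_t(\cdot,\cdot,0)/t$ is bounded in $L^2(\mathbb T^2)$. The $g_t$ lie in a fixed finite-dimensional space. Along a subsequence they therefore converge, with all derivatives, to a trigonometric polynomial $g$.

Substitute $\theta_3=2t^2\zeta$. For fixed $\zeta\in\mathbb R$, we have $a_t/t\to g(\theta_1,\theta_2)$ and
$$t^{-4}Q\ \longrightarrow\ 2\Big(s_1s_2\zeta-\tfrac14\sin\tfrac{\theta_1+\theta_2}2\Big)^2+\tfrac38\sin^2\tfrac{\theta_1-\theta_2}2 .$$
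The powers of $t$ cancel in $\int|a_t|^2Q^{-1}\mathrm d\theta\le1$. Fatou's lemma, followed by integration over $\zeta\in\mathbb R$, gives
$$\int_{\mathbb T^2}\frac{|g(\theta_1,\theta_2)|^2}{\big|s_1s_2\sin\frac{\theta_1-\theta_2}2\big|}\,\mathrm d\theta<\infty .$$
So $g$ vanishes on the three lines $\theta_1=0$, $\theta_2=0$ and $\theta_1=\theta_2$. Its Hessian at the origin is therefore zero.

The same argument applies to the other two coordinate planes, because $Q_0$ is symmetric and $Q-Q_0=O(t^6)$. Along a further subsequence, $\nabla^2a_t(0)=o(t)$. The atoms of $\sigma$ give $|a_t(\pm\omega)|\le t^4$. By Taylor's theorem,
$$2a_t(0)=a_t(\omega)+a_t(-\omega)-\omega^\top\nabla^2a_t(0)\,\omega+O(t^4)=o(t^3).$$
This completes the proof of Theorem 3.1(b). ∎

## D Proofs of Theorems 3.3(b) and 3.4(b)

For $d\ge2$, define
$$S=\sum_iu_i(u_i-\tau)^2,\qquad A=\prod_i(\tau-u_i),\qquad G=A\Big(\tau-\sum_iu_i\Big).$$
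Each of $S$, $A^2$ and $G$ has degree at most three in each $\theta_i$. For $d=2$, $S+G$ is Robinson's sextic in $\sin\frac{\theta_1}2,\sin\frac{\theta_2}2,\sin\frac t2$. Let
$$Z=\{-t,0,t\}^d\setminus\{0\},\qquad U=\{\theta:\max_iu_i\le\tau/(2d)\}\subseteq[-t/2,t/2]^d,$$
and let $\rho(\theta)$ be the distance from $\theta$ to $Z\cup\{0\}$.

**Lemma D.1.**

*(i) $S\ge c\tau^2\rho^2$ on $\mathbb T^d$, and $S\le C\tau^2\rho^2$ on $[-2t,2t]^d$.*

*(ii) $G\ge\tau^{d+1}/4$ on $U$, and $|G|\le C_0S$ outside $U$, where $C_0$ depends only on $d$.*

*(iii) Let $a$ have derivatives up to order $2d$ bounded by $\gamma$, and put $\mu=\max_Z|a|$. Then $|a(0)|\le C(\mu+\gamma\tau^d)$. If $d=2$, then also $|\nabla a|\le C(\mu/t+\gamma\tau)$ on $[-2t,2t]^2$.*

*Proof.* (i) We have
$$u_i(u_i-\tau)^2=\big(\sin\tfrac{\theta_i}2\,\sin\tfrac{\theta_i-t}2\,\sin\tfrac{\theta_i+t}2\big)^2 .$$
The moduli of the three factors are comparable to the distances from $\theta_i$ to $0,t,-t$. The two larger distances are at least $t/2$, and they are at most $3t$ when $|\theta_i|\le2t$. Sum over $i$.

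(ii) Put $w_i=u_i/\tau\ge0$. Then
$$S=\tau^3\sum_iw_i(w_i-1)^2,\qquad G=\tau^{d+1}\Big(1-\sum_iw_i\Big)\prod_i(1-w_i).$$
On $U$ we have $\prod_i(1-w_i)\ge1-\sum_iw_i\ge\frac12$, which gives the first claim.

On the compact set $\frac1{2d}\le\max_iw_i\le2$, the zeros of $S/\tau^3$ are the nonzero points $w^*\in\{0,1\}^d$. Near each of them, $S/\tau^3\ge c|w-w^*|^2$. At least two of the linear factors of $G$ vanish at $w^*$. Hence $|G|\le C\tau^{d-2}S$ on this set.

Finally, if $u=\max_iu_i\ge2\tau$, then $S\ge u^3/4$ and $|G|\le du^{d+1}\le4dS$.

(iii) Apply a central second difference of step $t$ in each coordinate at the origin. The result has modulus at most $\gamma t^{2d}$. It equals $(-2)^da(0)$ plus a fixed linear combination of the values on $Z$. This gives the first claim.

For $d=2$, the Taylor polynomial of $a$ of degree two at the origin is bounded by $\mu+C\gamma t^3$ on $Z$. No nonzero polynomial of degree at most two vanishes on $Z/t$, since it would vanish on all four sides of a square. The Taylor coefficients of degree $j\le2$ are thus at most $Ct^{-j}(\mu+\gamma t^3)$. The gradient of the remainder is at most $C\gamma t^2$ on $[-2t,2t]^2$, and the second claim follows. ∎

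**Lemma D.2.** *Let $d=2$ and $\beta=\tau^3e^{-\ell}$. Suppose that $0<Q\le C$, and that $Q\le C\tau^2|\theta-z|^2+\beta$ whenever $z\in Z$ and $|\theta-z|\le t/4$. If $\ell$ exceeds a sufficiently large constant, then every filter $a$ supported on $\Lambda_L$ with $\|a\|_\sigma\le1$ satisfies*
$$\max_Z|a|^2\le C_L\tau^2/\ell .$$

*Proof.* Choose $z\in Z$ with $|a(z)|=\mu=\max_Z|a|$. By (6) and Lemma D.1(iii), on the disc $|\theta-z|\le t/4$,
$$\mu^2\le2|a(\theta)|^2+(C\mu^2/\tau+C_L\tau^2)|\theta-z|^2 .$$
Divide by $C\tau^2|\theta-z|^2+\beta$ and integrate over the disc. For large $\ell$ this gives
$$c\,\ell\,\mu^2\tau^{-2}\le2+C\mu^2\tau^{-2}+C_L\tau .$$
Absorb the middle term into the left side. ∎

*Proof of Theorem 3.4(b).* Put $Q_0=S+G/(2C_0)$. By Lemma D.1, $Q_0\ge S/2\ge c\tau^2\rho^2$ everywhere, and $Q_0\le\frac32S$ outside $U$. Also $Q_0(0)\ge c\tau^{d+1}$.

If $d\ge3$, take $Q=Q_0$ and
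$$\sigma=\mathrm d\theta/Q+\tau^{-2d}\sum_{z\in Z}\delta_z .$$
This satisfies (1), because $Q$ vanishes on $Z$. Since $\int\rho^{-2}\mathrm d\theta\le C$, we have $\sigma(\mathbb T^d)\le C\tau^{-2d}$.

If $d=2$, take $Q=Q_0+\tau^3e^{-\ell}$ with $\ell=\tau^{-2}$. For small $t$, Lemma D.2 applies, and
$$\sigma(\mathbb T^2)\le\int\frac{\mathrm d\theta}{c\tau^2\rho^2+\tau^3e^{-\ell}}\le C\tau^{-2}\big(\ell+\log(1/\tau)\big)\le C\tau^{-4}.$$

In both cases $v\le C\tau^{-2d}$, and every filter on $\Lambda_L$ with $\|a\|_\sigma\le1$ has $\max_Z|a|\le C_L\tau^d$. By (6) and Lemma D.1(iii), $K_L\le C_L\tau^{2d}$. By Lemma A.1, the bias pair with $E_L=\epsilon$ has $\bar E\ge c_L\tau^{1-d}\epsilon$. Choose $\tau$ so that the bound $C\tau^{-2d}$ on $v$ equals $V$. ∎

*Proof of Theorem 3.3(b).* Since we can add dimensions, it suffices to treat $d=2$. Fix a small $s>0$, and then take $t$ sufficiently small in terms of $s$. Both means are zero, and the symbols are
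$$Q_1=S+\alpha A^2+\beta,\qquad Q_2=Q_1+\tau G,$$
with $\alpha,\beta\in(0,1]$ chosen below. By Lemma D.1(ii), $Q_2\ge Q_1$ on $U$ and $|Q_2/Q_1-1|\le C_0\tau$ outside $U$. So both symbols are positive.

**Sums of squares.** Since $u_i=|1-e^{\mathrm i\theta_i}|^2/4$, the symbol $Q_1$ is a sum of squares of size $5$. Put $g_i=u_i(u_i-\tau)$. Then $\tau G=A^2-g_1g_2$, so
$$S+\tau G=A^2+\sum_{i=1}^2\Big(\tfrac12(u_i-\tau)\sin\theta_i\Big)^2+\tfrac12\big(g_1^2+g_2^2+(g_1-g_2)^2\big).$$
Each squared function has degree at most two in each variable. Hence $Q_2$ is also a sum of squares of size $5$.

**Choice of parameters.** The integral $\int_U(S+\alpha A^2)^{-1}\mathrm d\theta$ is continuous in $\alpha>0$. At $\alpha=1$ it is at most $C\tau^{-3}<s\tau^{-4}$. It tends to infinity as $\alpha\to0$, by Lemma D.1(i). Choose $\alpha$ so that it equals $s\tau^{-4}$.

The function $A$ vanishes on $Z$, and $|\nabla A|\le Ct^3$ on $[-2t,2t]^2$. So Lemma D.2 applies to $Q_1$. Choose $\beta$ so small that
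$$\tfrac12s\tau^{-4}\le\sigma_1(U)\le s\tau^{-4}, \tag{15}$$
and that every filter on $\Lambda_L$ with $\|a\|_{\sigma_1}=1$ has $\max_Z|a|\le\tau^2$.

**The window.** For such a filter, (6) and Lemma D.1(iii) give $|a(\theta)|\le C_L(\tau^2+\tau|\theta|)$ on $U$. On $U$ we also have $Q_1\ge c\tau^2|\theta|^2$, and $U$ has measure at most $C\tau$. Thus
$$\int_U|a|^2\,\mathrm d\sigma_1\le C_L\big(\tau^4\sigma_1(U)+\tau\big)\le C_Ls .$$
On $U$ we have $\sigma_2\le\sigma_1$. Outside $U$, the two densities agree up to a factor $1+O(\tau)$. Hence $\big|\|a\|_{\sigma_2}^2-1\big|\le C_Ls$. For $s\le c_L$, all eigenvalues in (5) are therefore within $C_Ls$ of one, and $E_L\le C_Ls^2$.

**The large domain.** For two regular centred fields, the standard formula for the relative entropy rate (Künsch, 1981) reads
$$\lim_{M\to\infty}M^{-d}E_M=\frac12\int\Big(\frac{Q_2}{Q_1}-1-\log\frac{Q_2}{Q_1}\Big)\mathrm d\theta .$$
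The integrand is nonnegative, and $y-1-\log y\ge y/2-\log2$ for $y>0$. On $U$ we have $Q_2\ge\tau G\ge\tau^4/4$. Restricting the integral to $U$ and using (15), we obtain
$$\bar E\ge\frac{\tau^4}{16}\,\sigma_1(U)-C\tau\ge\frac s{32}-C\tau\ge\frac s{64}.$$
Take $s=c_L\sqrt\epsilon$, with $c_L$ small enough that $E_L\le\epsilon$. ∎
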